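# Singular Subspaces of Heavy-tailed Weighted Stochastic Block Models and the Aldous–Pitman Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weighted stochastic block model whose edge weights have finite variance and a power-law tail. This paper asks how a population eigenvector is shared among all the eigenvectors of the observed weight matrix. For tail index $2<\alpha<3$ and a population eigenvalue of order $n^{3/(2\alpha)}$, the ranked squared overlaps converge jointly to the Aldous–Pitman fragmentation, that is, to the masses of a randomly cut Brownian continuum random tree. Block sizes and weight distributions enter the limit only through one explicit cutting rate. This yields non-Gaussian limits for the best attainable singular subspace distance, for one network and for two. The proof rests on an exact formula for the eigenvectors of finite arrowhead matrices, obtained by extending Boole's identity to multivalued maps.

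*MSC subject classifications:* Primary 60B20, 62E20; secondary 60G52, 62H15, 91D30.

*Keywords:* Arrowhead matrix, Fragmentation, Heavy tails, Networks, Singular subspace distance.

## 1. Introduction

Many networks record how strongly two nodes interact, for example through the number of messages they exchange. Weighted stochastic block models (SBMs) extend the model of Holland, Laskey and Leinhardt (1983) to such data. The law of each weight depends on the communities of its endpoints, and the optimal rate of community estimation is set by the Rényi divergence between these laws (Xu, Jog and Loh, 2020).

Spectral inference for these models presumes that a few eigenvectors of the observed matrix span nearly the population subspace. Li and Li (2018) built a two-sample test of community memberships on the distance between such subspaces and derived a normal limit for it. Bao, Ding and Wang (2021) obtained the distribution of singular subspaces in matrix denoising, and Brahma, Agterberg and Chen (2026) test equality of subspaces in network data. In these works the unnormalized error of the subspace tends to zero. At the critical signal strength with light-tailed noise, the overlaps vanish and their rescaled limits are described by Airy processes (Bao, Wang and Zhu, 2026).

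Real weights often have heavy tails. The assumptions of Li and Li (2018) involve only means, variances and a Rényi divergence, and their Enron e-mail counts are capped before analysis. Without a cap, a very large weight creates an eigenvector concentrated on its two endpoints (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009). Diaconu (2022) found the law of the largest eigenvalue when such weights compete with a low-rank signal. One may still hope that the community eigenvector is intact and has only moved down the spectrum.

This paper asks what the subspace distance is under the best possible choice of eigenvectors. This amounts to finding the joint law of the overlaps of a population eigenvector with *all* observed eigenvectors. We show that, when of order $\sqrt n$ weights exceed the population eigenvalue, the population eigenvector breaks into infinitely many pieces of nonvanishing size. Their squared lengths follow the law that Aldous and Pitman (1998) found for the cut Brownian tree and the standard additive coalescent. We know of no earlier appearance of this joint law in the study of eigenvectors.

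The mechanism is resonance between one extended vector and many localized ones. The closest earlier work is Aizenman, Shamis and Warzel (2015), on a random diagonal matrix plus a rank-one matrix. We follow them and Aizenman and Warzel (2015) in taking limits of the secular function, which is a linear term plus a sum over Poisson poles. Theorem 4.4 of the former paper treats a linear term whose slope vanishes or which degenerates. Here the slope is positive and finite, and we determine the joint law of the resulting weights. Dubail et al. (2022) study random arrowhead matrices with couplings much larger than the level spacing. The law of a single size-biased weight is familiar in chemical physics as the distribution of the dilution factor (Leitner and Wolynes, 1996), but it does not determine the joint law or the law of the largest weight. Our main tool extends an identity of Boole (1857), whose multivariate form is due to Aomoto and Forrester (2000).

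Section 2 sets out the model. Section 3 gives the exact formula for arrowhead matrices and its Poisson limit. Sections 4 and 5 give the limiting distributions for one and two networks, and Section 6 discusses their scope. All proofs are in the appendices.

## 2. Homogeneous weighted SBM and heavy-tailed weights

### 2.1. Homogeneous weighted SBM

There are $n$ nodes in $K$ blocks, with nonrandom membership matrix $Z\in\{0,1\}^{n\times K}$. We observe a symmetric matrix $W=(w_{ij})$ with zero diagonal.

**Assumption 1 (Block sizes).** $K$ is fixed, and every block has at least $n/(\beta K)$ nodes for a constant $\beta\ge1$.

**Assumption 2 (Homogeneity and tails).** The weights $w_{ij}$, $i<j$, are independent and nonnegative, with law $P_n$ within blocks and $Q_n$ between blocks. Outside a fixed bounded interval these laws have densities $f_P,f_Q$. For some $\alpha\in(2,3)$ and $c_P,c_Q>0$,
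$$x^{\alpha+1}f_P(x)\to c_P,\qquad x^{\alpha+1}f_Q(x)\to c_Q\qquad\text{as }\min(x,n)\to\infty .$$

In particular the second moments are bounded for large $n$. Write $f_{ij}$ for the tail density of $w_{ij}$, and $b_P,b_Q$ for the two means. Put
$$\bar W=Z\big[(b_P-b_Q)I_K+b_Q\mathbf 1\mathbf 1^T\big]Z^T .$$
Then $\mathbb EW=\bar W-b_PI$, so $\bar W$ and $\mathbb EW$ have the same eigenvectors.

### 2.2. Signal strength

**Assumption 3 (Separated eigenvalue).** For a constant $c_0\in(0,1]$, the matrix $\bar W$ has a simple eigenvalue $\lambda\ge c_0n^{3/(2\alpha)}$ at distance at least $c_0\lambda$ from its other eigenvalues.

Let $v$ be the corresponding unit eigenvector. It is constant on blocks, so $\max_i|v_i|=O(n^{-1/2})$. For $K=2$ and $b_P>b_Q$, the second eigenvalue has order $n(b_P-b_Q)$ and its separation is automatic. The parameter that governs our results is
$$t_n=\sqrt\pi\,\lambda\sum_{i<j}f_{ij}(\lambda)\,|v_i+v_j|\ \asymp\ n^{3/2}\lambda^{-\alpha}. \tag{2.1}$$
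It is bounded under Assumption 3.

## 3. Spectral weights of arrowhead matrices

**Definition 3.1.** The *spectral measure* of a unit vector $y$ for a symmetric matrix gives each eigenvalue the squared norm of the projection of $y$ on its eigenspace. These masses are the *spectral weights* of $y$.

**Definition 3.2.** Let $\sigma$ be the stable subordinator of index $1/2$ for which $\sigma(b)$ has density
$$g_b(x)=b(2\pi)^{-1/2}x^{-3/2}e^{-b^2/(2x)} .$$
The *Aldous–Pitman fragmentation* $J(t)=(J_1(t),J_2(t),\dots)$ is the decreasing sequence of jumps of $\sigma$ on $[0,t]$, conditioned on $\sigma(t)=1$. Set $J(0)=(1,0,0,\dots)$.

Aldous and Pitman (1998, Theorem 4) showed that $J(t)$ is also the sequence of masses left when the Brownian continuum random tree is cut at rate $t$ per unit length. Our proofs use only Definition 3.2.

Fix $a_1,\dots,a_m>0$. For $\xi\in\mathbb R^m$ consider the arrowhead matrix
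$$H(\xi)=\begin{pmatrix}0&\sqrt{a_1}&\cdots&\sqrt{a_m}\\ \sqrt{a_1}&\xi_1&&\\ \vdots&&\ddots&\\ \sqrt{a_m}&&&\xi_m\end{pmatrix}.$$
When the $\xi_k$ are distinct, its eigenvalues $x_0,\dots,x_m$ are the zeros of
$$F_\xi(z)=z-\sum_{k=1}^m\frac{a_k}{z-\xi_k}.$$
The first coordinate vector has spectral weights $p_j(\xi)=1/F_\xi'(x_j)$. Although these depend on the roots of a polynomial of degree $m+1$, their joint distribution has product form.

**Theorem 1.** *Let $\Delta_m=\{p\in(0,1)^{m+1}:\sum_jp_j=1\}$, with $dp=dp_1\cdots dp_m$. For every symmetric measurable $\varphi\ge0$,*
$$\int_{\mathbb R^m}\varphi\big(p_0(\xi),\dots,p_m(\xi)\big)\,d\xi=\frac{\sqrt{a_1\cdots a_m}}{m+1}\int_{\Delta_m}\varphi(p)\prod_{j=0}^mp_j^{-3/2}\,dp .$$

For the infinite version, let $\rho$ be a finite measure on $\{0\}\cup[a_-,a_+]$, where $0<a_-\le a_+$. Let $\Xi$ be a Poisson process of pairs $(\xi,a)$ with intensity $d\xi\,\rho(da)$, and define
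$$F(z)=z-\lim_{L\to\infty}\sum_{(\xi,a)\in\Xi,\ |\xi|\le L}\frac a{z-\xi}. \tag{3.1}$$
Appendix D shows that the limit exists and that the zeros of $F$ are real.

**Theorem 2.** *The numbers $1/F'(x)$, taken over the zeros $x$ of $F$ and ranked in decreasing order, are distributed as $J(t)$ with*
$$t=\sqrt{2\pi}\int\sqrt a\,\rho(da).$$

Thus a few strongly coupled levels and many weakly coupled levels produce exactly the same law of the weights.

## 4. Asymptotic distribution of the singular subspace distance for one network

Let $p_{n,1}\ge p_{n,2}\ge\cdots$ be the spectral weights of $v$ for $W$, padded with zeros.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $t_n\to t\in[0,\infty)$. Then*
$$(p_{n,1},p_{n,2},\dots)\Rightarrow J(t)\qquad\text{in }\ell^1 .$$

A subspace spanned by $d$ eigenvectors captures at most $p_{n,1}+\dots+p_{n,d}$ of $\|v\|^2$, and this bound is attained. This gives the following.

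**Corollary 4.** *Under the same conditions, for every fixed $d$,*
$$\min_{\mathcal V}\ \sin^2\Theta(v,\mathcal V)\ \Rightarrow\ 1-\sum_{j\le d}J_j(t),$$
*where $\mathcal V$ ranges over the subspaces spanned by $d$ eigenvectors of $W$.*

For $t>0$ the limit is almost surely positive. No rule that selects a bounded number of eigenvectors is then consistent, even a rule that knows $v$. By the Palm formula for the jumps of $\sigma$, the best squared overlap $J_1(t)$ has density
$$\frac{t}{\sqrt{2\pi}}\,[x(1-x)]^{-3/2}\exp\Big(-\frac{t^2x}{2(1-x)}\Big)\qquad\text{on }\tfrac12<x<1 .$$

As an example, take two equal blocks. Let $Q_n(x,\infty)=(1+x)^{-\alpha}$, and let $P_n$ be the same law rescaled by the factor $1+\theta n^{3/(2\alpha)-1}$, with $\theta>0$. For the eigenvector that separates the blocks,
$$t=\frac{\sqrt\pi\,\alpha}{2}\Big(\frac{2(\alpha-1)}{\theta}\Big)^{\alpha}.$$
The Rényi divergence $I$ of order $1/2$ satisfies $nI\asymp n^{3/\alpha-1}\gg\log n$. So the example meets Assumptions 1–3 of Li and Li (2018), and their expansion of the subspace distance needs a further condition on the tails.

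## 5. Asymptotic distribution of the two-sample distance

Let $W^{(1)},W^{(2)}$ be independent networks on the same nodes, with possibly different memberships and weight laws. Let $v^{(1)},v^{(2)}$ be population eigenvectors as in Assumption 3. Let $u^{(s)}$ be the unit eigenvector of $W^{(s)}$ closest to $v^{(s)}$, with ties resolved by taking the smallest eigenvalue. The Procrustes distance between these best choices is
$$T_n=\min_{\pm}\|u^{(1)}\pm u^{(2)}\|^2 .$$

**Theorem 5.** *Suppose both networks satisfy Assumptions 1–3, with $t_n^{(s)}\to t_s$ and $|\langle v^{(1)},v^{(2)}\rangle|\to r$. Then*
$$T_n\Rightarrow2-2r\sqrt{J_1(t_1)\,J_1'(t_2)},$$
*where $J'$ is an independent copy of $J$.*

For two equal blocks, $r=|1-2\ell|$, where $\ell$ is the limiting fraction of nodes that change community. Suppose $t_1>0$. The increments of the conditioned subordinator have a positive density on the simplex, so $J_1(t_1)$ takes arbitrarily small values with positive probability. The null limit therefore has mass arbitrarily near $2$. It follows that a test rejecting for large $T_n$, with level tending to zero, has power tending to zero at every fixed $\ell<1/2$.

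## 6. Discussions

The laws $J(t)$ describe the passage from an intact community eigenvector at $t=0$ to one spread over many eigenvectors at large $t$. In the example of Section 4 this passage takes place far above the signal level needed to recover the communities. The loss is caused by taking eigenvectors of the raw weights, which supports capping or transforming the weights first.

Several cases are not covered. Multiple population eigenvalues, which arise for $K\ge3$ equal blocks, lead to a matrix-valued version of (3.1). We also exclude sequences with $t_n\to\infty$ and weights without a tail density. Finally, Theorem 2 identifies a law at each fixed $t$ by computation, and it would be interesting to construct the Brownian tree from the levels directly.

## Appendix A: Notations

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Convergence in law is written $\Rightarrow$, with the vague topology for point processes. Constants $c,C$ may change from line to line. In Appendices D–F they do not depend on $m$ or $n$. The *reciprocal transform* of a probability measure $\mu$ is $1/\int(z-x)^{-1}\mu(dx)$. We set $G(\xi)=\xi/(1+\xi^2)$, so that
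$$\frac1{z-\xi}+G(\xi)=\frac{1+z\xi}{(z-\xi)(1+\xi^2)}=O(\xi^{-2})\qquad(|\xi|\to\infty). \tag{A.1}$$

## Appendix B: Proof sketch for Theorem 3

A weight $w_{ij}$ near $\lambda$ creates a level near $\lambda$ with approximate eigenvector $(e_i+e_j)/\sqrt2$. Its coupling to the community eigenvector is $\lambda(v_i+v_j)/\sqrt2$, which has order $\eta=\lambda/\sqrt n$. The number of such levels in a window of width $\eta$ has order $t_n$. Appendix E shows that on this scale $W$ acts as an arrowhead matrix with Poisson levels. Appendices C and D compute the spectral weights of that matrix.

## Appendix C: Proof of Theorem 1

### C.1. Boole's identity for multivalued maps

Let $\mathcal U\subset\mathbb C^m$ be the set of vectors with distinct coordinates.

**Lemma 6.** *Assign to each $\xi\in\mathcal U$ a multiset $\Psi(\xi)$ of $d$ vectors in $\mathbb C^m$, real when $\xi$ is real. Assume:*

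*(a) for each $s\in\mathbb R^m$, the function $h_s(\xi)=\sum_{\psi\in\Psi(\xi)}e^{is\cdot\psi}$ is holomorphic on $\mathcal U$;*

*(b) $\operatorname{Im}\xi\cdot\operatorname{Im}\psi\ge0$ for all $\psi\in\Psi(\xi)$, and $\operatorname{Im}\xi\cdot\operatorname{Im}\psi\ge c\|\operatorname{Im}\xi\|^2$ when $\|\operatorname{Im}\xi\|\ge C$;*

*(c) for almost every real $\xi$, $\delta\Psi(\xi/\delta)\to\{A_1\xi,\dots,A_d\xi\}$ as $\delta\downarrow0$, where the $A_l$ are fixed positive diagonal matrices.*

*Then for every centered Gaussian density $\phi$ on $\mathbb R^m$,*
$$\int_{\mathbb R^m}\sum_{\psi\in\Psi(\xi)}\phi(\psi)\,d\xi=\sum_{l=1}^d\frac1{\det A_l}.$$

*Proof.* Let $\chi(\xi)=\prod_k(\sin\xi_k/\xi_k)^2$. It is entire, its Fourier transform has compact support, and for real $\xi,y$,
$$|\chi(\xi+iy)|\le Ce^{2\|y\|_1}\prod_k(1+\xi_k^2)^{-1}.$$
Fix $\delta>0$ and a real $s$ with distinct coordinates, and set
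$$I(\tau)=\int_{\mathbb R^m}\chi\big(\delta(\xi+\tau s)\big)\,h_s(\xi+\tau s)\,d\xi .$$
If $\operatorname{Im}\tau>0$, then $\xi+\tau s\in\mathcal U$, and (b) gives $|h_s(\xi+\tau s)|\le d$. So $I$ is holomorphic in the upper half-plane. It is invariant under real shifts of $\tau$ and hence constant. By dominated convergence the constant is $I(0)$.

For large $y>0$, (b) gives $|I(iy)|\le C_\delta\exp(2\delta y\|s\|_1-cy\|s\|^2)$. Hence $I(0)=0$ whenever $\|s\|>C_1\delta$, for any constant $C_1\ge2\sqrt m/c$.

Write $\phi(\psi)=\int\hat\phi(s)e^{is\cdot\psi}ds$, where $\hat\phi(0)=(2\pi)^{-m}$. Fubini's theorem and a rescaling of $s$ and $\xi$ give
$$\int\chi(\delta\xi)\sum_{\psi\in\Psi(\xi)}\phi(\psi)\,d\xi=\int_{\|s\|\le C_1}\hat\phi(\delta s)\int\chi(\xi)\,h_{\delta s}(\xi/\delta)\,d\xi\,ds .$$
By (c) and dominated convergence, the right side tends to
$$(2\pi)^{-m}\sum_l\int_{\|s\|\le C_1}\int\chi(\xi)e^{is\cdot A_l\xi}\,d\xi\,ds .$$
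For $C_1$ large this equals $\sum_l1/\det A_l$ by Fourier inversion. On the left side $0\le\chi\le1$ and $\chi(\delta\xi)\to1$. Fatou's lemma shows that $\sum_\psi\phi(\psi)$ is integrable, and dominated convergence finishes the proof. ∎

### C.2. Application to the arrowhead matrix

Fix $b_0,\dots,b_m>0$ and put $b=\sum_jb_j$. For $\xi\in\mathcal U$, no $\xi_k$ is an eigenvalue of $H(\xi)$, because
$$\det(\xi_k-H(\xi))=-a_k\prod_{l\ne k}(\xi_k-\xi_l)\neq0 .$$
For each of the $(m+1)!$ orderings $x_0,\dots,x_m$ of the eigenvalues, define
$$\psi_k=a_k\sum_{j=0}^m\frac{b_j}{x_j-\xi_k},\qquad k=1,\dots,m. \tag{C.1}$$
Let $\Psi(\xi)$ consist of these vectors. We check the hypotheses of Lemma 6.

For (a), $h_s$ is symmetric in the eigenvalues. It is therefore continuous on $\mathcal U$ and holomorphic where they are distinct. Riemann's extension theorem makes it holomorphic on $\mathcal U$.

For (b), write $\operatorname{Im}\xi_k=\operatorname{Im}x_j-\operatorname{Im}(x_j-\xi_k)$ and use $\sum_ka_k/(x_j-\xi_k)=x_j$. This gives
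$$\operatorname{Im}\xi\cdot\operatorname{Im}\psi=\sum_jb_j(\operatorname{Im}x_j)^2+\sum_{j,k}a_kb_j\frac{(\operatorname{Im}(x_j-\xi_k))^2}{|x_j-\xi_k|^2}.$$
By Gershgorin's theorem, each $\xi_k$ lies within a constant distance of some $x_j$. Both parts of (b) follow.

For (c), let $\xi$ be real with distinct nonzero coordinates. By Gershgorin's theorem, $H(\xi/\delta)$ has one bounded eigenvalue and, for each $k$, one eigenvalue $x=\xi_k/\delta+O(1)$. For the latter, the eigenvalue equation gives $a_k/(x-\xi_k/\delta)=\xi_k/\delta+O(1)$. Hence $\delta\psi_k\to b_j\xi_k$, where $j$ is the position of $x$ in the ordering. Each limiting matrix omits one $b_j$, and each $b_j$ is omitted $m!$ times. So
$$\sum_l\frac1{\det A_l}=\frac{m!\,b}{\prod_jb_j}.$$

Now let $\xi$ be real. The vectors
$$\Big(1,\ \frac{\sqrt{a_1}}{x_j-\xi_1},\ \dots,\ \frac{\sqrt{a_m}}{x_j-\xi_m}\Big),\qquad j=0,\dots,m,$$
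are orthogonal eigenvectors of $H(\xi)$, with squared norms $1/p_j$. Computing the squared norm of their combination with coefficients $b_j$ in two ways gives
$$\sum_j\frac{b_j^2}{p_j}=b^2+\sum_k\frac{\psi_k^2}{a_k}. \tag{C.2}$$
Apply Lemma 6 with the Gaussian density of covariance $\operatorname{diag}(a_k)$. We obtain
$$\int\frac1{(m+1)!}\sum_{\text{orderings}}\exp\Big(-\sum_j\frac{b_j^2}{2p_j}\Big)d\xi=\frac{\sqrt{a_1\cdots a_m}}{m+1}\cdot\frac{(2\pi)^{m/2}\,b\,e^{-b^2/2}}{\prod_jb_j}.$$
On the other hand, the convolution identity $g_{b_0}*\dots*g_{b_m}(1)=g_b(1)$ reads
$$\int_{\Delta_m}\exp\Big(-\sum_j\frac{b_j^2}{2p_j}\Big)\prod_jp_j^{-3/2}\,dp=\frac{(2\pi)^{m/2}\,b\,e^{-b^2/2}}{\prod_jb_j}.$$
The two symmetric measures in Theorem 1 thus have the same finite Laplace transform in the variables $1/p_j$. They are therefore equal. ∎

## Appendix D: Proof of Theorem 2

### D.1. The limiting function and a convergence criterion

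The sums $\sum_{|\xi|\le L}aG(\xi)$ over $\Xi$ form an $L^2$-bounded martingale in $L$, and $\sum a/(1+\xi^2)<\infty$ almost surely. By (A.1), the limit (3.1) exists and is meromorphic. It maps the upper half-plane into itself, and $F(iy)/(iy)\to1$ as $y\to\infty$ by dominated convergence.

Hence $F$ is the reciprocal transform of a probability measure $\mu$. Since $F$ is meromorphic and real on the real axis, $\mu$ is purely atomic, with mass $1/F'(x)$ at each zero $x$.

**Lemma 7.** *Let $\mu_n$ be random finitely supported probability measures with reciprocal transforms $F_n$. Let $\Xi_n$ be point processes on $\mathbb R\times[0,C]$. Assume:*

*(i) $\Xi_n\Rightarrow\Xi$;*

*(ii) for every $z$ with $\operatorname{Im}z>0$ and every $\varepsilon>0$,*
$$\lim_{L\to\infty}\limsup_n\ \mathbb P\Big(\Big|F_n(z)-z+\sum_{(\xi,a)\in\Xi_n,\,|\xi|\le L}\frac a{z-\xi}\Big|>\varepsilon\Big)=0;$$

*(iii) for all $L,\varepsilon>0$, with probability tending to one, every pole of $F_n$ in $[-L,L]$ is within $\varepsilon$ of the location $\xi$ of a point of $\Xi_n$.*

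*Then the ranked masses of $\mu_n$ converge in law, in $\ell^1$, to those of $\mu$.*

*Proof.* By (i) and (ii), $\Xi_n$ and the values of $F_n$ on a countable dense subset of the upper half-plane converge jointly in law to their analogues for $\Xi$. By Skorokhod's representation, we may assume that they converge almost surely. We may also assume that each event in (iii) with integer $L$ and $1/\varepsilon$ holds eventually. Then $\mu_n\to\mu$ weakly.

Almost surely no atom of $\mu$ is a location of $\Xi$. Indeed, points with $a>0$ are poles of $F$, and points with $a=0$ are independent of $F$ and have diffuse intensity.

Given an atom $x$, choose a closed interval around it that contains no other atom and no location of $\Xi$. Eventually it contains no pole of $F_n$. Any two atoms of $\mu_n$ are separated by a pole of $F_n$, so the interval contains at most one atom of $\mu_n$. Its mass tends to $\mu\{x\}$. Since the atoms of $\mu$ have total mass one, the ranked masses converge in $\ell^1$. ∎

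### D.2. A finite model with the required weights

Points with $a=0$ do not affect $F$, and the case $t=0$ is trivial. So assume that $\rho$ is a nonzero measure on $[a_-,a_+]$. For each $m$ choose $a_1,\dots,a_m\in[a_-,a_+]$ so that their empirical law converges to $\sqrt{2\pi a}\,\rho(da)/t$. Put $\epsilon=t/(m+1)$.

Let $\nu_m$ be the law on $\mathbb R^m$ with density proportional to $\exp(-\frac{\epsilon^2}2\sum_j1/p_j(\xi))$. By Theorem 1, under $\nu_m$ the weights in random order have density proportional to $\prod_jg_\epsilon(p_j)$. This is the law of the increments of $\sigma$ over $m+1$ equal subintervals of $[0,t]$, given $\sigma(t)=1$. The conditioned path increases only by jumps, so the ranked weights converge in law in $\ell^1$ to $J(t)$.

It remains to check Lemma 7 under $\nu_m$, for $\Xi_m=\{(\xi_k,a_k)\}$ and $F_m=F_\xi$. Condition (iii) is immediate.

First consider the law $\gamma_m$ under which the $\xi_k\sim N(0,a_k/\epsilon^2)$ are independent. Here (i) is the Poisson limit theorem. The expression in (ii) equals
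$$\sum_{|\xi_k|>L}a_kG(\xi_k)-\sum_{|\xi_k|>L}a_k\Big(\frac1{z-\xi_k}+G(\xi_k)\Big).$$
The densities of the $\xi_k$ are even and have a bounded sum. So the first term has mean zero and variance $O(1/L)$, and the second has absolute mean $O(1/L)$. Thus (i) and (ii) hold under $\gamma_m$. We transfer them to $\nu_m$ in three steps.

### D.3. Change of measure

*The density.* Let
$$r_k=\sum_{l\ne k}\frac{a_k+a_l}{\xi_k-\xi_l}.$$
Take the logarithmic derivative of $\prod_j(z-x_j)=F_\xi(z)\prod_l(z-\xi_l)$ at $z=\xi_k$. It shows that (C.1) with all $b_j=1$ equals $\xi_k-r_k$. By (C.2), $\nu_m$ has density proportional to $\exp(-\frac{\epsilon^2}2\sum_k(\xi_k-r_k)^2/a_k)$.

For $\theta_k>0$, the single-valued map $\psi_k=\xi_k/\theta_k-r_k$ satisfies Lemma 6. Conditions (a) and (c) are clear, and (b) holds because
$$-\operatorname{Im}\xi\cdot\operatorname{Im}r=\sum_{k<l}(a_k+a_l)\frac{(\operatorname{Im}(\xi_k-\xi_l))^2}{|\xi_k-\xi_l|^2}\ge0 .$$
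We obtain the following case of the Aomoto–Forrester identity:
$$\int\exp\Big(-\frac{\epsilon^2}2\sum_k\frac{(\xi_k-\theta_kr_k)^2}{a_k}\Big)d\xi=\prod_k\frac{\sqrt{2\pi a_k}}{\epsilon}. \tag{D.1}$$
Taking $\theta_k=1$ shows that
$$D_m:=\frac{d\nu_m}{d\gamma_m}=\exp\Big(\epsilon^2\sum_k\frac{\xi_kr_k-r_k^2/2}{a_k}\Big).$$

*Uniform integrability.* Put $q=1+a_-/(2a_+)$ and $\theta_k=q-a_k/(2a_+)\in[\frac12,1]$. We have $\theta_k^2\le q$ and
$$\sum_k\xi_kr_k=\sum_{k<l}(a_k+a_l)\le m^2a_+ .$$
Therefore
$$\sum_k\frac{\xi_k^2-2q\xi_kr_k+qr_k^2}{a_k}\ \ge\ \sum_k\frac{(\xi_k-\theta_kr_k)^2}{a_k}-m^2 .$$
By (D.1), $\int D_m^q\,d\gamma_m\le e^{t^2/2}$. Hölder's inequality now transfers (ii) to $\nu_m$.

*Independence from the local configuration.* Fix $L$ and draw $\xi$ from $\gamma_m$. Form $\xi'$ by replacing each coordinate in $[-L,L]$ with an independent draw from its law conditioned to lie outside $[-L,L]$. Then $\xi'$ is independent of the restriction of $\Xi_m$ to $[-L,L]$.

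The number of replaced coordinates is tight, so condition on their index set and assume it has bounded size. All old and new values are then independent. The old replaced values have bounded densities, and all other values have densities at most $C/m$. Union bounds and truncated first moments give three estimates:

- The largest absolute value is $O_P(m\log m)$.
- The reciprocal of the smallest gap is $O_P(m)$. Hence $\max_k|r_k|=O_P(m\log m)$ at every stage of the replacement.
- For each old or new value of a replaced coordinate, the reciprocal distances to all other values sum to $O_P(\log m)$.

Each replacement thus changes $(r_k)$ by $O_P(\log m)$ in $\ell^1$, and the moved coordinate has $r_k=O_P(\log m)$ before and after. Consequently
$$\log D_m(\xi)-\log D_m(\xi')=O_P(\epsilon^2m\log^2m)=o_P(1).$$

Let $\varphi$ be a bounded function of the restriction of $\Xi_m$ to $[-L,L]$. For fixed $C$, with expectations under $\gamma_m$, it follows that
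$$\mathbb E[(D_m\wedge C)\varphi]-\mathbb E[D_m\wedge C]\,\mathbb E\varphi\to0 .$$
Uniform integrability gives $\mathbb E[D_m\varphi]-\mathbb E\varphi\to0$, which is (i) under $\nu_m$.

By Lemma 7, the ranked weights under $\nu_m$ converge to the ranked masses of $\mu$. They also converge to $J(t)$, and Theorem 2 follows. ∎

## Appendix E: Proof of Theorem 3

Put $\eta=\lambda/\sqrt n$ and $\kappa=(\log n)/\eta$. Since $\alpha<3$ and $\lambda\le Cn$, we have $n^c\le\eta\le C\sqrt n$ for large $n$. Define
$$\rho_n=\eta\sum_{i<j}f_{ij}(\lambda)\,\delta_{n(v_i+v_j)^2/2}.$$
Each pair of blocks contributes one atom, with bounded mass and bounded location. It suffices to argue along subsequences on which all these masses and locations converge. The limit $\rho$ has finite support, and $\sqrt{2\pi}\int\sqrt a\,\rho(da)=t$ by (2.1). We will verify Lemma 7 for a rescaled spectral measure of $W$.

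### E.1. Separating the large weights

Let $W^{\le s}$ have entries $w_{ij}\mathbf 1\{w_{ij}\le s\}$.

**Lemma 8.** *For each $\varepsilon_0>0$ there is $\delta\in(0,1/4)$ such that $\|W^{\le\delta\lambda}-\bar W\|\le\varepsilon_0\lambda$ with probability tending to one.*

*Proof.* Consider independent centered symmetric $n\times n$ matrices $X_k$ with $\|X_k\|\le B$ and $\|\sum_k\mathbb EX_k^2\|\le V$. The matrix Bernstein inequality (Tropp, 2012) states that
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).$$
It gives $\|W^{\le\sqrt n}-\mathbb EW^{\le\sqrt n}\|=O_P(\sqrt n\log n)$. Truncation changes each mean by $O(n^{-1/2})$, so $\|\mathbb EW^{\le\sqrt n}-\bar W\|=O(\sqrt n)$. Both bounds are $o(\lambda)$.

A weight exceeds $\sqrt n$ with probability $O(n^{-\alpha/2})$. Since $\alpha>2$, with probability tending to one no row has more than a constant number $d_0$ of such weights. The entries in $(\sqrt n,\delta\lambda]$ then form a matrix of norm at most $d_0\delta\lambda$. ∎

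Fix $\varepsilon_0=c_0/100$ and the corresponding $\delta$. Call a pair *heavy* if $w_{ij}>\delta\lambda$. Let $\mathcal H$ be the graph of heavy pairs, $S$ the set of their endpoints, and $T$ the remaining nodes.

A pair is heavy with probability $O(n^{-3/2})$. First moments show that $|S|=O_P(\sqrt n)$ and that $\mathcal H$ has $O_P(1)$ two-edge paths. They also show that, with probability tending to one, every component is a single edge or a two-edge path.

Let $\mathcal F_0$ be the $\sigma$-field generated by $\mathcal H$ and $W_0=W_{TT}$. Let $\mathcal F\supset\mathcal F_0$ be generated by $\mathcal H$ and all nonheavy weights. We use two consequences of independence:

- Given $\mathcal H$, the nonheavy weights are independent, with bounded variances and means $\bar W_{ij}+O(n^{-1/2})$.
- Given $\mathcal F$, the heavy weights are independent, with densities $f_{ij}/\mathbb P(w_{ij}>\delta\lambda)\le C/\lambda$.

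Below, each estimate conditional on $\mathcal F_0$ or $\mathcal F$ is asserted on an event of that $\sigma$-field whose probability tends to one.

### E.2. The network without the heavy nodes

Let $\bar W_0=\bar W_{TT}$. Its nonzero eigenvalues, like those of $\bar W$, are those of the $K\times K$ matrix of means multiplied on both sides by the diagonal matrix of square roots of the block sizes. Removing $S$ multiplies each block size by $1+o_P(1)$. By the min–max principle it multiplies each of these eigenvalues by $1+o_P(1)$.

By Lemma 8 and Weyl's inequality, $W_0$ therefore has exactly one eigenvalue $\hat\lambda$ within $c_0\lambda/2$ of $\lambda$. Let $\hat v$ be its unit eigenvector, extended by zeros on $S$.

For any $\mathcal H$-measurable vector $y$,
$$\mathbb E\big[\|(W_0-\bar W_0)y\|^2\mid\mathcal H\big]\le Cn\|y\|^2. \tag{E.1}$$
Also $\|(\bar W_0-\lambda)v_T\|=\|\bar W_{TS}v_S\|\le C|S|$. Hence $\|(W_0-\lambda)v_T\|=O_P(\sqrt n)$. The spectral gap gives, for a suitable sign of $\hat v$,
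$$|\hat\lambda-\lambda|=O_P(\sqrt n),\qquad\|\hat v-v_T\|=O_P(1/\eta),\qquad\|\hat v-v\|=o_P(1). \tag{E.2}$$

Let $R(z)$ equal $(z-W_0)^{-1}$ on the orthogonal complement of $\hat v$ in $\mathbb R^T$, and zero on $\hat v$. Put $R=R(\hat\lambda)$. For $|z-\lambda|\le c_0\lambda/4$ we have $\|R(z)\|\le4/(c_0\lambda)$. It follows that $\|RW_0\|\le C$ and $\|R\bar W_0\|\le C$.

Write the columns of $Y=W_{TS}$ as $Y_i=\bar Y_i+X_i$, where $\bar Y_i$ is the corresponding column of $\bar W_{TS}$. Given $\mathcal F_0$, the $X_i$ are independent and satisfy $\mathbb E[X_iX_i^T\mid\mathcal F_0]\preceq CI$.

We have $\bar Y_i=\bar W_0q_i$, where $q_i$ is the uniform probability vector on the nodes of $T$ in the block of $i$. There are only $K$ such vectors, each of norm $O(n^{-1/2})$. By (E.1), $\hat v^T\bar Y_i=\hat\lambda\,\hat v^Tq_i+O_P(1)$. Together with (E.2) and $v_T^Tq_i=v_i$, this gives
$$\|\bar Y_i\|\le C\sqrt n,\qquad\|R\bar Y_i\|\le\frac C{\sqrt n},\qquad\max_{i\in S}|\hat v^T\bar Y_i-\lambda v_i|=O_P(1). \tag{E.3}$$

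For distinct $i,j\in S$ define
$$s_i=Y_i^TRY_i,\qquad N_{ij}=w_{ij}\mathbf 1\{w_{ij}\le\delta\lambda\}+Y_i^TRY_j,\qquad N_{ii}=0 .$$
These are $\mathcal F$-measurable. Expand $Y_i=\bar Y_i+X_i$ and use (E.3) and $\|R\|_F^2\le C/\eta^2$. We get
$$\mathbb E[N_{ij}^2\mid\mathcal F_0]\le C,\qquad\mathbb E[\|RY_i\|^2\mid\mathcal F_0]\le\frac C{\eta^2},\qquad\mathbb E[(\hat v^TX_i)^2\mid\mathcal F_0]\le C. \tag{E.4}$$
Moreover $|s_i|\le\|R\|\|X_i\|^2+C\|X_i\|/\sqrt n+C$, and $\|X_i\|\le\varepsilon_0\lambda$ by Lemma 8. Hence
$$\max_i|s_i|\le\lambda/20,\qquad\mathbb E[|s_i|\mid\mathcal F_0]\le Cn/\lambda=o(\lambda). \tag{E.5}$$

Let $M$ be the matrix on $S$ with diagonal $(s_i)$ whose only nonzero off-diagonal entries are the heavy weights. Put $h=Y^T\hat v$. The Schur complement formula and the resolvent identity give
$$\frac1{\hat v^T(z-W)^{-1}\hat v}=z-\hat\lambda-h^T\big(z-M-V(z)\big)^{-1}h, \tag{E.6}$$
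where $V(z)=N-(z-\hat\lambda)\,Y^TR(z)RY$.

### E.3. The levels and the choice of center

The matrix $M$ is block diagonal over the components of $\mathcal H$, and its blocks are independent given $\mathcal F$. Each component is a star. Its off-diagonal part has exactly one positive eigenvalue $r$, the Euclidean norm of its heavy weights.

By (E.5), all eigenvalues of the block except the largest, $y$, are at most $\lambda/20$, and $|y-r|\le\lambda/20$. Scale the heavy weights along a ray, and let $\varphi$ be the top unit eigenvector. Then
$$r\,\frac{dy}{dr}=y-\varphi^T\operatorname{diag}(s_i)\,\varphi, \tag{E.7}$$
so $dy/dr\ge1/2$ whenever $y\in[\lambda/2,2\lambda]$. The density bound for heavy weights, in polar coordinates if there are two, yields
$$\mathbb P(y\in I\mid\mathcal F)\le C|I|/\lambda\qquad\text{for intervals }I\subset[\lambda/2,2\lambda]. \tag{E.8}$$

For $j\in S$, let $\omega_j(x)$ be the norm of the block of $(x+i\eta-M)^{-1}$ that contains $j$. By (E.8),
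$$\mathbb E[\omega_j(x)\mid\mathcal F]\le C(\log n)/\lambda\qquad\text{for }|x-\lambda|\le\lambda/4. \tag{E.9}$$

Diagonalize $M$ block by block, with eigenpairs $(y_k,\varphi_k)$. Put $a_k=n(\varphi_k^Tv_S)^2\le C$ and
$$\Sigma(z)=\lambda^2v_S^T(z-M)^{-1}v_S=\eta^2\sum_k\frac{a_k}{z-y_k}.$$
The function $x\mapsto\mathbb E[\Sigma(x+i\eta)\mid\mathcal F]$ is continuous. By (E.9) it is $O_P(\eta\log n)=o_P(\lambda)$, uniformly for $|x-\lambda|\le\lambda/4$. So, with probability tending to one, the equation
$$x-\hat\lambda=\operatorname{Re}\mathbb E[\Sigma(x+i\eta)\mid\mathcal F]$$
has a solution in this interval. Let $x_*$ be the smallest one. It is $\mathcal F$-measurable, and $|x_*-\hat\lambda|=O_P(\eta\log n)$.

Put $\xi_k=(y_k-x_*)/\eta$ and $\Xi_n=\{(\xi_k,a_k)\}$. The equation for $x_*$ becomes
$$\frac{x_*-\hat\lambda}{\eta}=-\mathbb E\Big[\sum_ka_kG(\xi_k)\Bigm|\mathcal F\Big]. \tag{E.10}$$
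Let $\mu_n$ be the spectral measure of $\hat v$ for $(W-x_*)/\eta$, and let $F_n$ be its reciprocal transform.

### E.4. Reduction to an arrowhead matrix

Let $\Omega=\operatorname{diag}(\omega_j)$, where $\omega_j=\omega_j(x_*)$. It commutes with $M$. Write $i\sim j$ for distinct nodes in the same component of $\mathcal H$, and $i\not\sim j$ for nodes in different components. Then
$$\|\Omega^{1/2}N\Omega^{1/2}\|\le\Big(\sum_{i\not\sim j}\omega_i\omega_jN_{ij}^2\Big)^{1/2}+\sum_{i\sim j}\omega_i|N_{ij}| .$$
Take expectations first given $\mathcal F$, using (E.9) and independence of the blocks. Then take them given $\mathcal F_0$, using (E.4). Since $|S|(\log n)/\lambda=O_P(\kappa)$, the right side is $O_P(\kappa)$. The same two steps and (E.3) give
$$\|\Omega^{1/2}\lambda v_S\|^2=O_P(\eta^2\kappa),\qquad\|\Omega^{1/2}(h-\lambda v_S)\|^2=O_P(\kappa),\qquad\|RY\Omega^{1/2}\|_F^2=O_P(\kappa/\eta^2).$$

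Fix $L,\varepsilon>0$. Consider $z=x_*+\eta\zeta$, where $|\zeta|\le L$ and $\zeta$ is at distance at least $\varepsilon$ from every $\xi_k$. The following bounds are uniform in such $z$.

We have $R(z)=R\cdot(\hat\lambda-W_0)R(z)$, and the second factor has bounded norm. Hence
$$\|\Omega^{1/2}V(z)\Omega^{1/2}\|\le O_P(\kappa)+C|z-\hat\lambda|\,\|RY\Omega^{1/2}\|_F^2=O_P(\kappa).$$
Also $|x_*+i\eta-y_k|\le C_{L,\varepsilon}|z-y_k|$ for every $k$, so
$$\|\Omega^{-1/2}(z-M)^{-1}\Omega^{-1/2}\|\le C_{L,\varepsilon}.$$
A Neumann series shows that, with probability tending to one, $z-M-V(z)$ is invertible for all such $z$. By (E.6), this proves condition (iii) of Lemma 7.

The series also gives
$$h^T(z-M-V(z))^{-1}h=\Sigma(z)+O_P(\eta\kappa+\eta^2\kappa^2).$$
The error is $O_P(\log^2n)=o_P(\eta)$. By (E.6) and (E.10), for fixed $\zeta$ with $\operatorname{Im}\zeta>0$,
$$F_n(\zeta)=\zeta-\sum_k\frac{a_k}{\zeta-\xi_k}-\mathbb E\Big[\sum_ka_kG(\xi_k)\Bigm|\mathcal F\Big]+o_P(1). \tag{E.11}$$

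### E.5. Limit calculations

Given $\mathcal F$, the components contribute to $\Xi_n$ independently. Each puts at most one point in $[-L,L]$, and does so with probability $O(n^{-1/2})$ by (E.8). Any $\mathcal F$-measurable collection of $o_P(\sqrt n)$ components is therefore negligible on $[-L,L]$. This applies to the two-edge paths. By (E.5), it also applies to the edges with an endpoint satisfying $|s_i|>\delta_n\lambda$, for some deterministic $\delta_n\to0$.

For a remaining edge $\{i,j\}$ the block of $M$ is
$$\begin{pmatrix}s_i&w_{ij}\\ w_{ij}&s_j\end{pmatrix}.$$
Its top eigenvalue is $w_{ij}+o(\lambda)$, with derivative $1+o(1)$ in $w_{ij}$ by (E.7). Its top eigenvector is $(1,1)/\sqrt2+o(1)$. Since $x_*/\lambda\to1$ in probability, Assumption 2 shows that its point has conditional density
$$(1+o_P(1))\,\frac{\eta f_{ij}(\lambda)}{\mathbb P(w_{ij}>\delta\lambda)}\quad\text{on }[-L,L],$$
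and mark $n(v_i+v_j)^2/2+o(1)$. These estimates are uniform over the edges.

For each pair of blocks, the number of heavy pairs is binomial and equals its mean up to $O_P(n^{1/4})$. So the conditional intensity of $\Xi_n$ on $[-L,L]$ converges in probability to $d\xi\,\rho(da)$. The Poisson limit theorem gives condition (i).

By (E.11), the expression in condition (ii) equals, up to $o_P(1)$,
$$\begin{aligned}&-\mathbb E\Big[\sum_{|\xi_k|\le L}a_kG(\xi_k)\Bigm|\mathcal F\Big]\\&+\Big(\sum_{|\xi_k|>L}a_kG(\xi_k)-\mathbb E\Big[\sum_{|\xi_k|>L}a_kG(\xi_k)\Bigm|\mathcal F\Big]\Big)\\&-\sum_{|\xi_k|>L}a_k\Big(\frac1{\zeta-\xi_k}+G(\xi_k)\Big).\end{aligned}$$
The first line tends to zero in probability, because $G$ is odd and the limiting intensity is even. Consider the conditional variance of the second line and the conditional absolute mean of the third. By independence of the blocks, (A.1) and (E.8), both are at most
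$$C\,\mathbb E\Big[\sum_{|\xi_k|>L}\xi_k^{-2}\Bigm|\mathcal F\Big]\le C|S|\Big(\frac1{L\sqrt n}+\frac1n\Big).$$
Since $|S|/\sqrt n$ is tight, condition (ii) follows.

By Lemma 7 and Theorem 2, the ranked spectral weights of $\hat v$ converge to $J(t)$. If $\Pi_x$ denotes the eigenprojections of $W$, the Cauchy–Schwarz inequality gives
$$\sum_x\big|\,\|\Pi_xv\|^2-\|\Pi_x\hat v\|^2\big|\le2\|v-\hat v\|=o_P(1).$$
Ranking does not increase $\ell^1$ distances, so the weights of $v$ have the same limit. ∎

## Appendix F: Proof of Theorem 5

Consider one network, and let $x$ be the eigenvalue of its chosen eigenvector $u$. Then
$$p_{n,1}(x-\lambda)^2\le\|(W-\bar W)v\|^2=O_P(n).$$
Theorem 3 gives $1/p_{n,1}=O_P(1)$, so $x-\lambda=O_P(\sqrt n)$.

Complete $v$ to an orthonormal basis of the block-constant vectors, consisting of eigenvectors of $\bar W$. For another basis vector $v'$, with eigenvalue $\lambda'$,
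$$|x-\lambda'|\,|u^Tv'|\le\|(W-\bar W)v'\|=O_P(\sqrt n).$$
By Assumption 3, $u^Tv'=o_P(1)$. Thus $u=\sqrt{p_{n,1}}\,v+u^\circ+o_P(1)$ in norm, where $u^\circ$ is the projection of $u$ on the vectors with zero sum in every block.

The law of $u^\circ$ is invariant under permutations within blocks. So $\mathbb E[u^\circ u^{\circ T}]$ is block diagonal, and each block is a multiple of the centering projection. Its trace is at most one, hence its norm is $O(1/n)$. Therefore $y^Tu^\circ=o_P(1)$ for any vector $y$ of norm at most one that is independent of this network.

Applying this to both networks gives
$$\langle u^{(1)},u^{(2)}\rangle=\sqrt{p^{(1)}_{n,1}\,p^{(2)}_{n,1}}\ \langle v^{(1)},v^{(2)}\rangle+o_P(1).$$
Since $T_n=2-2|\langle u^{(1)},u^{(2)}\rangle|$, the result follows from Theorem 3 and independence. ∎
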